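\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\mathrm{he}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\M}{\mathsf{M}}

\begin{document}

\begin{center}
{\bf\LARGE Max-Affine Regression: A Superpolynomial\\[1mm] Statistical Query Lower Bound under Gaussian Design}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A maximum of $k$ affine functions of a standard Gaussian vector can be estimated from polynomially many samples. The known algorithms, however, either take time superpolynomial in $k$ or assume that the pieces are well separated. We prove that no statistical query algorithm solves the general problem in polynomial time. We construct max-affine functions with unit variance and polylogarithmic coefficients, in dimension $k^{o(1)}$, for which predicting noticeably better than a constant has statistical query complexity $k^{\Omega(\sqrt{\log k}/\log\log k)}$. The model is well specified, the predictor may be arbitrary, and the Gaussian noise may be superpolynomially small. The proof produces a convex piecewise-affine function whose sublevel sets all imitate those of a spherically symmetric model, far into the tail of the response. Its main step is a convex perturbation that turns an exponential tail profile into a polynomial of low degree.
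\end{abstract}

\section{Introduction}

In max-affine regression one observes independent copies of a pair $(X,Y)$ with
\begin{align}\label{model}
Y=f^*(X)+\sigma Z,\qquad f^*(x)=\max_{1\le j\le k}\big(\ip{x}{\theta_j^*}+b_j^*\big).
\end{align}
We consider the standard Gaussian design: $X\sim\mathcal N(0,I_d)$, and $Z\sim\mathcal N(0,1)$ is independent of $X$.

The model is meant to be a tractable substitute for convex regression~\cite{MB09,HD13}. Statistically it is one, since least squares needs only polynomially many samples in $(k,d)$. The computational question is less clear. Approximating a convex function takes many pieces, so the dependence of the running time on $k$ matters as much as the dependence on $d$.

Ghosh, Pananjady, Guntuboyina and Ramchandran~\cite{GPGR19} gave the first end-to-end guarantee. Their procedure reduces the dimension to $k$ by a spectral method, searches at random in the reduced space, and then runs alternating minimization. The search takes $\exp(\widetilde O(k^2))$ trials, and they asked whether other efficient methods could take its place. Kim and Lee~\cite{KL23} analyzed gradient methods from the same initialization. Gaitonde and Mossel~\cite{GM24} reduced the search to $\exp(\widetilde O(k))$ for separated linear pieces. The strongest result is due to Zhou~\cite{Zhou26}. It assumes that the coefficients have norm at most $B$ and that
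\[
|\ip{\theta_i^*}{\theta_j^*}|\le\min\{\|\theta_i^*\|^2,\|\theta_j^*\|^2\}-\Delta_0^2\qquad(i\ne j),
\]
and it recovers them to accuracy $\epsilon$ in time $(dk/\epsilon)^{\mathrm{poly}(B/\Delta_0)}$. This is polynomial when $B/\Delta_0$ is constant.

There are two reasons to hope that separation is unnecessary for prediction. First, positive combinations of ReLUs without intercepts, the other basic class of convex piecewise-affine functions, were recently shown to be learnable in fully polynomial time with no assumption on the weights~\cite{DDWZ26,Zheng26}. Second, convexity obstructs the usual way of proving hardness, which is to hide a low-dimensional function whose low-order moments vanish. For convex $f^*$, the matrix $\E[Y(XX^\top-I_d)]$ is an average of positive semidefinite Hessians, so no direction of curvature is hidden from it. This positivity underlies the spectral method of~\cite{GPGR19}.

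Existing lower bounds under Gaussian design do not address the model~\eqref{model}. Those for networks with one hidden layer use weights of both signs and cover only correlational queries~\cite{GGJKK20,DKKZ20}. Those for deeper networks use non-convex targets~\cite{DV21,CGKM22}. The agnostic bounds for intersections of halfspaces~\cite{DKPZ21,HSSV22} choose the labels adversarially. The bound for Lipschitz convex functions in~\cite{FMMN25} is again correlational, and is not a bound in terms of the number of pieces.

\paragraph{Contributions}
We show that the model~\eqref{model} has no polynomial-time statistical query (SQ) algorithm. Theorem~\ref{thm:sq} gives a family of targets with mean zero and variance one for which attaining squared prediction error $0.99$ has SQ complexity at least
\begin{align}\label{rate}
k^{\,c\sqrt{\log k}/\log\log k}.
\end{align}
The bound holds for general queries, and for every noise level above the reciprocal of~\eqref{rate}. The dimension is only $\exp(\Theta(\sqrt{\log k}))$, so the difficulty lies entirely in the stage that follows dimension reduction. To our knowledge this is the first superpolynomial lower bound for well-specified max-affine regression with Gaussian covariates. It concerns prediction over the whole class. We do not prove it under a polynomial lower bound on the probability of each piece; see Section~\ref{sec:future}.

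A real-valued response reveals every sublevel set of $f^*$ at once. This includes the extreme ones, where different pieces barely interact, and those are the sets that Zhou's algorithm uses. A hard instance must therefore disguise all of its sublevel sets to superpolynomial accuracy while having only $k$ pieces. Theorem~\ref{thm:main} constructs such a function.

\paragraph{Organization}
Section~\ref{sec:setup} defines the problem. Section~\ref{sec:results} states the two theorems and explains the construction, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in the appendix.

\paragraph{Notation}
We write $\gamma$ for standard Gaussian measure in any dimension, and $\phi$ and $\bar\Phi$ for the univariate density and upper tail. Norms and inner products of functions are taken under $\gamma$, and $\|\cdot\|$ is the $L^2$, Euclidean or operator norm as appropriate. The orthonormal Hermite polynomials are $\he_\alpha$. A function is \emph{radial} if it depends only on $\|x\|$. The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$.

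\section{Background and problem formulation}\label{sec:setup}

\subsection{Model and geometric parameters}

An estimator returns a measurable function $\widehat f$, and its loss is $\|\widehat f-f^*\|^2$. When $f^*$ has mean zero and variance one, the zero function has loss one. Parameter recovery also involves the least probability $\pi_{\min}$ with which a piece attains the maximum, and the least squared distance $\Delta$ between two slopes~\cite{GPGR19}. Neither needs to be bounded below for prediction from polynomially many samples.

\subsection{Statistical query algorithms}

\begin{definition}[\cite{Kearns98,FGRVX17}]
An SQ algorithm with tolerance $\tau$ accesses the law of $(X,Y)$ by adaptively submitting measurable functions $q:\R^d\times\R\to[-1,1]$. A valid oracle answers each one with a number within $\tau$ of $\E\,q(X,Y)$. The algorithm may be randomized, and its other computations are unrestricted.
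\end{definition}

A query models an average over about $\tau^{-2}$ samples. Moment and tensor methods, gradient methods, alternating minimization and random search by empirical loss all use the data through such averages. A lower bound of $N$ on the SQ complexity means that $N$ queries of tolerance $1/N$ do not suffice.

\section{Main results}\label{sec:results}

\subsection{Hardness of prediction}

\begin{theorem}\label{thm:sq}
There is a universal $c>0$ such that the following holds for all large $k$, with
\[
\tau_k=k^{-c\sqrt{\log k}/\log\log k}.
\]
There are a dimension $d$ with $\log d\asymp\sqrt{\log k}$ and a maximum $f_0$ of at most $k$ affine functions on $\R^d$ satisfying
\[
\E f_0(X)=0,\qquad \var f_0(X)=1,\qquad \max_j\|\theta_j\|\le(\log k)^{3/4},\qquad \max_j|b_j|\le(\log k)^{3/2}.
\]
Let $f^*(x)=f_0(Rx)$ for a Haar-distributed orthogonal matrix $R$, and let $\sigma\ge\tau_k$. For every SQ algorithm making at most $1/\tau_k$ queries of tolerance $\tau_k$, there is a valid oracle under which
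\[
\|\widehat f-f^*\|^2\ge1-o(1)
\]
with probability $1-o(1)$. Both $o(1)$ terms depend only on $k$.
\end{theorem}

The algorithm may know $f_0$ and $\sigma$. The conclusion persists in every larger dimension, including the regime $d\ge k$ of~\cite{GPGR19}, because irrelevant coordinates can be averaged out of the queries and the output.

The hardness of these instances is quasi-polynomial. The Hermite expansion of a $B$-Lipschitz function has squared norm at most $B^2/j$ beyond degree $j$. Polynomial regression of degree $O((\log k)^{3/2})$ therefore learns them to any constant accuracy in time $k^{O(\log k)}$.

Some limit on the precision of the response is customary, since exact real responses give general queries unrealistic power~\cite{VW19}. Here the noise may be smaller than every inverse polynomial in $k$.

\subsection{A max-affine function that imitates a radial model}

For a large integer $m$ and a sufficiently large universal constant $C_1$, set
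\begin{align}\label{LT}
T=C_1m\log m,\qquad L=\big\lfloor\sqrt{m/\log m}\big\rfloor .
\end{align}
In Theorem~\ref{thm:sq}, $T$ will be of order $\log k$ and $L$ will be of the order of the exponent in~\eqref{rate}.

\begin{theorem}\label{thm:main}
For all large $m$ there are a dimension $d$ with $\log d\asymp\sqrt T$ and a max-affine function $f\ge T$ on $\R^d$ with the following properties. It has at most $e^{6T}$ pieces, with slopes of norm at most $C\sqrt{LT}$ and intercepts of size at most $CLT$. For $y\in[T,LT]$ there are radial functions $\nu_y:\R^d\to[0,1]$ and numbers $\bar\nu_y\in[0,1]$, continuous in $y$, such that:
\begin{enumerate}
\item[(a)] For every $y\in[T,LT]$ and every measurable $q:\R^d\to[-1,1]$,
\[
\E_R\Big|\E_X\Big[q(X)\big(\one\{f(RX)\le y\}-\nu_y(X)\big)\Big]\Big|\le e^{-cLT}.
\]
\item[(b)] $\Pr\{f(X)>LT\}\le e^{-cLT}$.
\item[(c)] $\|\nu_y-\bar\nu_y\|_1\le m^{-20}$ for every $y$. Moreover, $\bar\nu_T\to e^{-1}$ and $\bar\nu_{T+1}\to e^{-1/e}$ as $m\to\infty$.
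\end{enumerate}
\end{theorem}

\subsection{Proof ideas and technical challenges}

The function $f$ is a maximum of many \emph{blocks}. Each block is a max-affine function of the projection of $x$ onto a subspace of dimension $D=\mathrm{poly}(m)$. Start with blocks made of random distant halfspaces, as in Nazarov's polytopes~\cite{Naz03}. On average over these halfspaces, the chance that a block exceeds level $y$ depends only on the squared length of the projection. We call this dependence the \emph{profile}.

Suppose the profile were a polynomial of degree $m_0$. A cubature rule with $d^{O(m_0)}$ subspaces would then make the sum of all the profiles radial. Suppose also that each block, using $D^{O(m)}$ pieces, matched its profile in all moments up to degree $m$. Moment matching in a random subspace~\cite{DKS17} would then give SQ complexity $d^{\Omega(m)}$. When $m_0\ll m$ and $\log D\ll\log d$, this is superpolynomial in the number of pieces. Three obstacles remain.

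First, the natural profile is an exponential, and its Taylor remainder is much too large to ignore. We cancel the remainder without losing convexity. A suitable maximum of random affine functions is distributed as a multiple of $\|x\|^2$ plus a Gumbel variable, as in the theory of max-stable processes~\cite{BR77}. We shift half of the halfspaces by a small convex function of such a maximum. That function is found by inverting a Laplace transform with Laguerre series, a classical device~\cite{Weeks66}. The profile becomes a polynomial of degree $O(L\log D)$, up to an error exponentially small in $D$.

Second, a finite random block matches its profile only to inverse-polynomial accuracy. We remove this error by moving the other halfspaces and applying Brouwer's theorem, in the manner of existence proofs for designs~\cite{BRV13}.

Third, a piecewise-affine function has finitely many parameters, and there is a continuum of levels. We impose exact conditions only on local polynomial averages over the level. We then add a small multiple of a private Gaussian coordinate to each block. This converts the averaged conditions into conditions at every level, and the extra coordinate is weak enough for the same cubature rule to hide it.

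These steps explain the exponent, up to logarithmic factors. Covering tails of probability $k^{-L}$ needs $m_0\approx L$, and hence $\log d\approx(\log k)/L$. With $m\approx\log k$, the requirement $d^m\ge k^L$ allows $L\approx\sqrt{\log k}$.

\section{Discussion}\label{sec:disc}

\subsection{Related models}

The function $f^*$ is a single maxout unit. It is also a mixture of $k$ linear experts with hard affine gates, and it is computed by an input-convex ReLU network of polynomial size. Theorem~\ref{thm:sq} applies to each of these classes. Together with~\cite{DDWZ26,Zheng26}, it shows that convexity and a short description do not by themselves account for the tractability of positive ReLU combinations.

\subsection{Future directions}\label{sec:future}

Some pieces of our function are active only in the far tail, so $\pi_{\min}$ is superpolynomially small. Theorem~\ref{thm:sq} therefore does not exclude an algorithm whose cost is polynomial in $(k,d,1/\pi_{\min},1/\Delta)$. It does limit the robustness of any such SQ algorithm. For fixed $a$, deleting the pieces of probability below $k^{-a-1}$ gives $\pi_{\min}\ge k^{-a-1}$, and changes at most a $k^{-a}$ fraction of the responses.

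The construction also relies on intercepts. The case $b_j^*=0$, which corresponds to fitting a polytope to support function measurements, may be easier. Finally, we do not know whether the exponent $\sqrt{\log k}$ is sharp, or whether the same hardness follows from a standard cryptographic assumption.

\appendix
\begin{center}{\bf\LARGE Appendix}\end{center}

Throughout, $m$ is large in terms of $C_1$, so that $LT\le m^2$. A quantity is \emph{negligible} if it is at most $e^{-cLT}$. Since $L\to\infty$, a negligible quantity stays negligible after multiplication by $e^{CT}$.

\section{Proof of Theorem~\ref{thm:sq}}

Take the largest $m$ with $e^{6T}\le k$, and let $f$ be given by Theorem~\ref{thm:main}. Then $T\asymp\log k$ and $L\asymp\sqrt{\log k}/\log\log k$. Write $\tau^5$ for the bound in parts (a) and (b), and choose the constant in $\tau_k$ so that $\tau_k\ge\tau$.

\paragraph{Normalization.}
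Part (a) with $q=1$ and part (c) show that $\Pr\{f=T\}$ and $\Pr\{f>T+1\}$ are bounded away from zero. Hence $\var f\ge c$. The function $f$ is $C\sqrt{LT}$-Lipschitz with median at most $LT$, so $\|f\|_4\le CLT$. It follows that $f_0=(f-\E f)/\sqrt{\var f}$ satisfies the stated bounds on the coefficients. After a known affine change of the response, we may assume that $Y=f(RX)+\sigma Z$ with $\sigma\ge c\tau$.

Put $f^\flat=\min\{f,LT\}$. By part (b) and Cauchy--Schwarz, $\|f-f^\flat\|=o(1)$.

\paragraph{Answering the queries.}
For a query $q$, let $\tilde q(x,s)=\E\,q(x,s+\sigma Z)$. Then $|\partial_s\tilde q|\le1/\sigma$, and
\[
\tilde q\big(x,f^\flat(Rx)\big)=\tilde q(x,LT)-\int_T^{LT}\partial_s\tilde q(x,s)\,\one\{f(Rx)\le s\}\,ds .
\]
Define the \emph{reference answer} by replacing the indicator with $\nu_s(x)$ and averaging over $x$. It does not depend on $R$. By parts (a) and (b), its distance from the true expectation has mean at most $(LT/\sigma+2)\tau^5\le CLT\tau^4$ over $R$.

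The oracle gives the reference answer whenever that answer is valid, and the true expectation otherwise. Fix the randomness of the algorithm and run it on reference answers. The resulting queries and output $\widehat f$ do not depend on $R$. By Markov's inequality and a union bound, the actual run coincides with this one except with probability $CLT\tau^2=o(1)$.

\paragraph{The error of a fixed predictor.}
Let $\widehat f^\flat$ be $\widehat f$ clipped to $[T,LT]$, and let $\bar f=LT-\int_T^{LT}\bar\nu_y\,dy$. We have
\[
f^\flat-\bar f=-\int_T^{LT}\big(\one\{f\le y\}-\bar\nu_y\big)\,dy,
\]
so parts (a) and (c) give
\[
\E_R\big|\ip{\widehat f^\flat-\bar f}{f^\flat\circ R-\bar f}\big|\le(LT)^2(\tau^5+m^{-20})=o(1).
\]
Clipping does not increase distances. Thus, with probability $1-o(1)$,
\[
\|\widehat f-f\circ R\|^2\ge\|\widehat f^\flat-f^\flat\circ R\|^2\ge\|f^\flat-\bar f\|^2-o(1)\ge(1-o(1))\var f .
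\]
Undoing the affine change proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:main}}

In addition to~\eqref{LT}, set
\begin{gather*}
D=m^{100},\qquad \eps=e^{-T/100},\qquad n=\lceil e^{T/4}\rceil,\qquad I=[T-1,LT+1],\\
m_0=\lceil100L\log D\rceil,\qquad m_1=2m_0+L,\qquad d=\lfloor e^{T/(20m_1)}\rfloor .
\end{gather*}
Then $\log d\asymp m/L\asymp\sqrt T$ and $m\log d\asymp LT$. Divide $I$ into equal intervals of length $h\in[\eps^{1/20},2\eps^{1/20}]$, and put $\eta=\sqrt h$. The quantities $d^{-m/10}$ and $(D\eta)^L$ are negligible.

The letter $H$ denotes a factor of size at most $e^{Cm\log m}$, where $C$ does not depend on $C_1$. Its value may change at each occurrence. We fix $C_1$ so large that each of the finitely many such factors is at most $\eps^{-1/100}$.

For a level $y\in I$, write
\[
\lambda=\sqrt{2y},\qquad \rho_y=\frac{\phi(\lambda)}{\lambda},\qquad \delta_y=2n\rho_y .
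\]
The number of blocks is $A=\lceil1/\delta_T\rceil$, which lies in $[e^{3T/4},e^{4T/5}]$. For $x\in\R^D$ put
\[
v=\|x\|^2/D,\qquad \zeta=T(v-1),\qquad \Omega=\{x:|v-1|\le D^{-1/4}\}.
\]
The chi-squared tail bound gives $\gamma(\Omega^c)\le2e^{-\sqrt D/8}$. On $\Omega$ we have $L|\zeta|\le m^{-23}$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $m$, and let $\mathcal P$ be the space of these polynomials on $\R^D$. Then $\dim\mathcal P\le H$, and $\sup_\Omega|q|\le H\|q\|$ for $q\in\mathcal P$.

We state four lemmas and deduce the theorem from them. The first produces the polynomial profile. Let $G$ be a Gumbel variable, so that $\Pr\{G\le s\}=\exp(-e^{-s})$, and define
\[
F_y(\varphi,\zeta)=\rho_y^{-1}\,\bar\Phi\Big(\frac{\lambda-\varphi/\lambda}{\sqrt v}\Big),\qquad v=1+\zeta/T .
\]

\begin{lemma}\label{lem:profile}
For $y\in I$ there are real polynomials $Q_y$ of degree at most $m_0$ and real functions
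\[
\varphi_y(s)=D^{-20}e^{\min\{s,D\}/D}+\psi_y(s)
\]
with the following properties.
\begin{enumerate}
\item[(a)] The function $\psi_y(s)$ and its partial derivatives in $(s,y)$ of order at most two are bounded by $D^{-30}$ on $\R\times I$.
\item[(b)] For real $|\zeta|\le1/L$,
\[
\Big|\tfrac12F_y(0,\zeta)+\tfrac12\E F_y\big(\varphi_y(\zeta+G),\zeta\big)-Q_y(\zeta)\Big|\le\eps .
\]
\item[(c)] $Q_y$ extends holomorphically to complex $y$ within distance $2$ of $I$. There, $|Q_y(0)-1|\le C/T$, and $|Q_y(\zeta)-Q_y(0)|\le CL|\zeta|$ for $|\zeta|\le1/L$.
\end{enumerate}
\end{lemma}

The second lemma constructs one block. On $\Omega'=\Omega\times[-D,D]\subset\R^{D+1}$ define
\[
W_y(x,\xi)=\delta_{y-\eta\xi}\,Q_{y-\eta\xi}(\zeta),\qquad y\in[T,LT].
\]

\begin{lemma}\label{lem:block}
Let $|\omega-1|\le\eps$. There is a max-affine function $g$ on $\R^{D+1}$ with at most $e^{5T}$ pieces, slopes of norm at most $C\sqrt{LT}$, and intercepts of size at most $CLT$, such that the following holds. For every $y\in[T,LT]$ there is a function $U_y$ on $\R^{D+1}$ with
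\[
\one\{g\le y\}=e^{-\omega W_y}(1+U_y)\quad\text{on }\Omega'.
\]
It satisfies $-1\le U_y\le C/A$ everywhere and $\|U_y\|_1\le C\delta_y$, and $\|\Pi U_y\|$ is negligible.
\end{lemma}

The last two lemmas place the blocks in $\R^d$. A \emph{frame} is a $d\times(D+1)$ matrix with orthonormal columns. Call frames $V,V'$ \emph{separated} if $\|V^\top V'\|\le d^{-1/4}$.

\begin{lemma}\label{lem:frames}
Two independent Haar frames are separated with probability at least $1-e^{-D}$. There are pairwise separated frames $V_1,\dots,V_A$ and weights with $|\omega_j-1|\le\eps$ such that
\[
\sum_{j=1}^A\omega_jP(V_j)=A\,\E_VP(V)
\]
for every polynomial $P$ of degree at most $m_1$ in the entries of a frame. Here $V$ is Haar-distributed.
\end{lemma}

\begin{lemma}\label{lem:product}
Let $2\le t\le2m^2$, let $V_1,\dots,V_t$ be pairwise separated frames, and let $U_1,\dots,U_t:\R^{D+1}\to[-1,1]$. With $\alpha=d^{-1/10}$,
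\[
\Big|\E\prod_{i=1}^tU_i(V_i^\top X)\Big|\le\prod_{i=1}^t\min\Big\{\|\Pi U_i\|+\alpha^m,\ \|U_i\|_1^{1/(1+\alpha^2)}\Big\}.
\]
\end{lemma}

\paragraph{The construction.}
Take the frames and weights of Lemma~\ref{lem:frames}. Let $g_j$ be the block of Lemma~\ref{lem:block} with weight $\omega_j$, and set
\[
f(x)=\max\Big\{T,\ \max_{j\le A}g_j(V_j^\top x)\Big\}.
\]
The bounds on the pieces are immediate. Fix $y\in[T,LT]$, and let $U_j(x)$ denote the function $U_y$ of block $j$, evaluated at $V_j^\top x$. The event $\mathcal E$ that all the projections $V_j^\top x$ lie in $\Omega'$ fails with negligible probability. On $\mathcal E$,
\begin{align}\label{factor}
\one\{f(x)\le y\}=\exp\Big(-\sum_j\omega_jW_y(V_j^\top x)\Big)\prod_j\big(1+U_j(x)\big).
\end{align}

Let $\widetilde W_y$ be the Taylor polynomial of $W_y$ of degree $L$ in $\xi$. It is a polynomial on $\R^{D+1}$ of degree at most $m_1$. By Lemma~\ref{lem:profile}(c), we have $|\delta_sQ_s(\zeta)|\le1$ on $\Omega$ for complex $s$ with $|s-y|\le1$. Cauchy's estimate gives $|W_y-\widetilde W_y|\le2(D\eta)^{L+1}$ on $\Omega'$. By Lemma~\ref{lem:frames}, the polynomial
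\[
\Lambda_y(x)=\sum_j\omega_j\widetilde W_y(V_j^\top x)=A\,\E_V\widetilde W_y(V^\top x)
\]
is radial. Define
\[
\nu_y=\exp\big(-\max\{\Lambda_y,0\}\big),\qquad \bar\nu_y=\exp\big(-A\delta_yQ_y(0)\big).
\]
We have $W_y\ge0$ on $\Omega'$, and $0\le\prod_j(1+U_j)\le C$ everywhere. Hence~\eqref{factor} shows that
\begin{align}\label{approx}
\Big\|\one\{f\le y\}-\nu_y\prod_j(1+U_j)\Big\|_1\quad\text{is negligible.}
\end{align}

\paragraph{Proof of part (a):}
Write $U_S=\prod_{j\in S}U_j$ and $r=m^2$. Grouping large subsets by their $r$ smallest elements gives
\begin{align}\label{expand}
\prod_j(1+U_j)=1+\sum_{1\le|S|<r}U_S+\sum_{|S|=r}U_S\prod_{j>\max S}(1+U_j).
\end{align}
Apply Lemma~\ref{lem:product} to the functions $|U_j|$. Since $\alpha^2\log A\le1$, it gives $\|U_S\|_1\le(C/A)^r$ when $|S|=r$. The last sum in~\eqref{expand} thus has $L^1$ norm at most $C^r/r!$, which is negligible.

Now let $1\le|S|<r$, and let $\chi(R)$ be the sign of $\ip{q\nu_y}{U_S\circ R}$. With $R'$ an independent copy of $R$, Cauchy--Schwarz gives
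\[
\E_R\big|\ip{q\nu_y}{U_S\circ R}\big|\le\big\|\E_R[\chi(R)\,U_S\circ R]\big\|\le\Big(\E_{R,R'}\big|\ip{U_S\circ R}{U_S\circ R'}\big|\Big)^{1/2}.
\]
The $2|S|$ frames in the last inner product are pairwise separated, except with probability $r^2e^{-D}$. By Lemmas~\ref{lem:block} and~\ref{lem:product}, the right side is at most $\tau_1^{|S|}+re^{-D/2}$ for a negligible $\tau_1$. The sum over $S$ is at most $2A\tau_1+A^rre^{-D/2}$. This is negligible, because $r\log A\le m^4$. Since $\nu_y\circ R=\nu_y$, combining these bounds with~\eqref{approx} proves part (a).

\paragraph{Proof of parts (b) and (c):}
On $\mathcal E$, the inequality $f>LT$ forces $U_j=-1$ for some $j$ at level $y=LT$. Hence $\Pr\{f>LT\}\le CA\delta_{LT}+\gamma(\mathcal E^c)$, which is negligible.

Lemma~\ref{lem:profile}(c) gives $W_y=\delta_y(Q_y(0)+O(m^{-22}))$ on $\Omega'$. Also $\sum_j\omega_j=A$ and $A\delta_y\le2$. Therefore $\nu_y=\bar\nu_y+O(m^{-22})$ on $\mathcal E$. Finally, $A\delta_T\to1$, $A\delta_{T+1}\to1/e$ and $Q_y(0)\to1$. \qed

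\subsection{Proof of Lemma~\ref{lem:profile}}

\paragraph{Laguerre functions.}
Let $\ell_j(u)=e^{-u/2}\mathrm{Lag}_j(u)$, where $\mathrm{Lag}_j$ is the $j$th Laguerre polynomial. We use three classical facts~\cite[Chapters 5 and 7]{Szego}. For $u\ge0$ and $\operatorname{Re}\vartheta>0$,
\begin{gather*}
|\ell_j(u)|\le1,\qquad 2u\,\ell_j'(u)=(j+1)\ell_{j+1}(u)-\ell_j(u)-j\,\ell_{j-1}(u),\\
\int_0^\infty\ell_j(2u)e^{-\vartheta u}\,du=\frac{(\vartheta-1)^j}{(\vartheta+1)^{j+1}} .
\end{gather*}
The variable $e^{-(\zeta+G)}$ is exponential with rate $\vartheta=e^\zeta$. Thus, for bounded $\Psi$,
\begin{align}\label{laplace}
\E\,\Psi(\zeta+G)=\int_0^\infty\Psi(-\log u)\,\vartheta e^{-\vartheta u}\,du .
\end{align}
We use the right side as the definition for complex $\zeta$. Substitute $\zeta=\log\frac{1+t}{1-t}$ with $|t|\le1-1/D$. On this disc,
\[
|\zeta|\le\log(2D),\qquad |\vartheta|^{\pm1}\le2D,\qquad \frac{|\vartheta|}{\operatorname{Re}\vartheta}=\frac{|1-t^2|}{1-|t|^2}\le2D .
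\]
So~\eqref{laplace} is holomorphic in $t$, with modulus at most $2D\sup|\Psi|$. For $c\in\mathbb C^{D+1}$ let $\psi^c(s)=\sum_{j=0}^Dc_j\ell_j(2e^{-s})$. The third fact becomes
\begin{align}\label{lag}
(1+e^{-\zeta})\,\E\,\psi^c(\zeta+G)=\sum_{j=0}^Dc_jt^j .
\end{align}

\paragraph{The polynomial.}
A change of variable in the Gaussian tail gives $F_y(\varphi,\zeta)=a_y(\zeta)J_y(\varphi,\zeta)$, where
\[
a_y(\zeta)=v^{-1/2}\exp\Big(\frac{y\zeta}{Tv}\Big),\qquad J_y(\varphi,\zeta)=\int_{-\infty}^{\varphi}\exp\Big(\frac{r-r^2/(4y)}{v}\Big)\,dr .
\]
Let $y$ be complex and within distance $3$ of $I$, and let $|\zeta|\le2\log(2D)$. Then $v=1+o(1)$ and $\operatorname{Re}(1/(yv))>0$. Both functions are holomorphic, with $|a_y^{\pm1}|\le2e^{2L|\zeta|}$ and $|J_y(0,\zeta)|\le2$. For $|\varphi|\le1$ we can write
\[
J_y(\varphi,\zeta)=J_y(0,\zeta)+\varphi+E_y(\varphi,\zeta),\qquad |E_y|\le C|\varphi|^2,\qquad |\partial_\varphi E_y|\le C|\varphi| .
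\]
Let $\varphi_*(s)=D^{-20}e^{\min\{s,D\}/D}$, and let
\[
b(\zeta)=D^{-20}\,\E e^{(\zeta+G)/D}=D^{-20}\,\Gamma(1-1/D)\,e^{\zeta/D}.
\]
Define $Q_y$ to be the Taylor polynomial of degree $m_0$, at $\zeta=0$, of $a_y(\zeta)\big(J_y(0,\zeta)+b(\zeta)/2\big)$. Part (c) follows from $J_y(0,0)=1+O(1/T)$ and Cauchy's estimate on the circle $|\zeta|=2/L$.

Next put
\[
\mathcal R_y(\zeta)=2\Big(\frac{Q_y(\zeta)}{a_y(\zeta)}-J_y(0,\zeta)\Big)-\E\,\varphi_*(\zeta+G).
\]
Cauchy's estimate on the circle $|\zeta|=2\log(2D)$ bounds the Taylor remainder. The truncation in $\varphi_*$ affects only the range $u<e^{-D}$ in~\eqref{laplace}. Hence, on the disc $|t|\le1-1/D$,
\[
|\mathcal R_y|\le C(2D)^{6L}2^{-m_0}+Ce^{-D}\le D^{-40}.
\]

\paragraph{The correction.}
For $\varphi=\varphi_*+\psi^c$, the expression inside the absolute value in part (b) equals
\begin{align}\label{resid}
\tfrac12a_y(\zeta)\big(\E\,\psi^c(\zeta+G)-S_c(\zeta)\big),\qquad\text{where}\quad S_c(\zeta)=\mathcal R_y(\zeta)-\E\,E_y\big(\varphi(\zeta+G),\zeta\big).
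\end{align}
Let $\mathcal T_y(c)$ be the vector of the first $D+1$ Taylor coefficients in $t$ of $(1+e^{-\zeta})S_c(\zeta)$. On the ball $\|c\|_\infty\le D^{-36}$ we have $|\varphi|\le3D^{-20}$, and so $|S_c|\le CD^{-39}$. Since $(1-1/D)^{-D}\le4$, Cauchy's estimate gives
\[
\|\mathcal T_y(c)\|_\infty\le CD^{-38},\qquad \|\mathcal T_y(c)-\mathcal T_y(c')\|_\infty\le CD^{-17}\|c-c'\|_\infty .
\]
Thus $\mathcal T_y$ is a contraction of the ball. Its fixed point $c(y)$ is the uniform limit of the iterates from zero. It is therefore holomorphic in $y$, and real for real $y$. Set $\psi_y=\psi^{c(y)}$.

By the first two Laguerre facts, the $s$-derivatives of $\psi_y$ of order at most two are bounded by $(D+2)^3D^{-36}$. Cauchy's estimate in $y$ then gives part (a).

By~\eqref{lag}, the function $(1+e^{-\zeta})(\E\,\psi_y(\zeta+G)-S_{c(y)}(\zeta))$ vanishes to order $D+1$ at $t=0$. It is bounded by one on the disc. For $|\zeta|\le1/L$ we have $|t|\le1/4$, so the Schwarz lemma bounds it by $3^{-D}$. Hence~\eqref{resid} is at most $C3^{-D}\le\eps$, which is part (b). \qed

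\subsection{Proof of Lemma~\ref{lem:block}}

We first build a family of approximate blocks whose moments can be steered. Call a $C^2$ path $y\mapsto p_y$ from $I$ to $\mathcal P$ \emph{admissible} if it and its first two derivatives have norm at most $\eps^{1/2}$.

\begin{lemma}\label{lem:steer}
There are symmetric operators $\Sigma_y$ on $\mathcal P$, for $y\in I$, with spectrum in $[1/H,H]$, such that the following holds. To each admissible path $p$ corresponds a max-affine function $g_p$ on $\R^D$, whose pieces obey the bounds of Lemma~\ref{lem:block}. For each $x$, the value $g_p(x)$ is continuous in $p$ for the $C^2$ norm. For $|\omega-1|\le\eps$ and $y\in I$, the function
\[
u_y=\one_\Omega\cdot\Big(\one\{g_p\le y\}\,e^{\omega\delta_yQ_y(\zeta)}-1\Big)
\]
satisfies $-1\le u_y\le C\delta_y$ and $\|u_y\|_1\le C\delta_y$, as well as
\begin{align}\label{steer}
\big\|\delta_y^{-1}\Pi u_y+\Sigma_yp_y\big\|\le H\eps .
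\end{align}
\end{lemma}

\paragraph{Exact conditions on averages.}
Let $\mathcal V$ be the space of functions $P:I\to\mathcal P$ that are polynomials of degree at most $L$ on each interval of our partition. Give it the norm of $L^2(I,dy)$. Let $\chi(y)=t^3(1-t)^3$, where $t\in[0,1]$ is the relative position of $y$ in its interval. Then $p=\chi P$ is a $C^2$ path.

On one interval, the Legendre expansion and Markov's inequality for polynomials give
\[
\sup\|P_y\|^2\le\frac{(L+1)^2}{h}\int\|P_y\|^2dy,\qquad \sup\|\partial_yP_y\|\le\frac{2L^2}{h}\sup\|P_y\| .
\]
If $\|P\|_{\mathcal V}\le\eps^{3/4}$, the $C^2$ norm of $p$ is therefore at most $Hh^{-5/2}\eps^{3/4}\le H\eps^{5/8}$, and $p$ is admissible. The first inequality also shows that the two ends of an interval, each of relative length $1/(4(L+1)^2)$, together carry at most half of $\int\|P_y\|^2$. Consequently $\int_I\chi\|P_y\|^2dy\ge cL^{-6}\|P\|_{\mathcal V}^2$.

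Let $\Xi(P)$ be the orthogonal projection onto $\mathcal V$ of $y\mapsto-\delta_y^{-1}\Pi u_y$, computed for $p=\chi P$. The map $\Xi$ is continuous by dominated convergence, since the set $\{(x,y):g_p(x)=y\}$ has measure zero. When $\|P\|_{\mathcal V}=\eps^{3/4}$, inequality~\eqref{steer} gives
\[
\ip{\Xi(P)}{P}_{\mathcal V}\ge\frac1H\int_I\chi\|P_y\|^2dy-H\eps\int_I\|P_y\|\,dy\ge\frac{\eps^{3/2}}{H}-H\eps^{7/4}>0 .
\]
By Brouwer's theorem, a continuous vector field that points outward on the boundary of a ball has a zero inside it. Fix such a zero. For every interval $I'$ of the partition,
\begin{align}\label{exact}
\int_{I'}s^j\,\delta_s^{-1}\,\Pi u_s\,ds=0\qquad(0\le j\le L).
\end{align}

\paragraph{From averages to every level.}
Set $u_s=0$ for $s\notin I$, and define
\[
g(x,\xi)=g_p(x)+\eta\xi,\qquad U_y(x,\xi)=u_{y-\eta\xi}(x).
\]
The identity on $\Omega'$ and the pointwise bounds follow from Lemma~\ref{lem:steer}. So does the bound $\|U_y\|_1\le C\delta_y\E e^{2\eta|\xi|}\le C\delta_y$.

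For $j\le m$, the Hermite coefficients of $U_y$ of degree $j$ in $\xi$ and degree at most $m$ in $x$ form the vector
\[
\int_I\delta_s^{-1}\Pi u_s\;K_j(s)\,ds,\qquad K_j(s)=\frac{\delta_s}{\eta}\,(\he_j\,\phi)\Big(\frac{y-s}{\eta}\Big).
\]
The kernel $K_j$ is holomorphic and bounded by $H/\eta$ within distance $\eta$ of $I$. On each interval $I'$, it is therefore within $(H/\eta)(h/\eta)^{L+1}=H\eta^L$ of a polynomial of degree $L$. That polynomial contributes nothing, by~\eqref{exact}. Also $\|\delta_s^{-1}\Pi u_s\|\le1$, by~\eqref{steer}. Hence $\|\Pi U_y\|\le H\eta^L$, which is negligible. \qed

\subsection{Proof of Lemma~\ref{lem:steer}}

The block consists of $n$ \emph{plain} units and $n$ \emph{curved} units, drawn independently. Each unit has a direction $w\sim\mathcal N(0,I_D/D)$. A curved unit also has the max-affine function
\[
N(x)=\max_{a\le K}\Big(\sqrt{2T}\,\ip{w_a'}{x}+e_a\Big)-T-\log K,\qquad K=\lceil e^{4T}\rceil .
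\]
Here the $w_a'$ are independent copies of $w$, and the $e_a$ are independent standard exponentials.

We condition each unit on the event that all its vectors lie in $\Omega/\sqrt D$ and all $e_a\le\sqrt D$. This event fails with probability at most $e^{-\sqrt D/10}\le\eps\rho_y$. After conditioning, $|N(x)|\le D$ on $\Omega$.

For unit $i$ and an offset $r$, define
\[
B_i(y,r)=\Big\{x:\ \ip{w_i}{x}>\lambda-\frac{\varphi_i+r}{\lambda}\Big\},
\]
where $\varphi_i=0$ for a plain unit and $\varphi_i=\varphi_y(N_i(x))$ for a curved unit. For $q\in\mathcal P$ let
\[
\M_{i,y}\,q=\E\big[q(X)\,\big|\,\ip{w_i}{X}=\lambda\big].
\]
We claim that the units can be fixed so that the following hold for every $y\in I$.

\begin{enumerate}
\item[(i)] Whenever sets $B_i$ satisfy $B_i(y,-\eps)\subseteq B_i\subseteq B_i(y,\eps)$ within $\Omega$,
\[
\Big\|\Pi\Big[\one_\Omega\Big(\delta_y^{-1}\sum_{i=1}^{2n}\one_{B_i}-Q_y(\zeta)\Big)\Big]\Big\|\le H\eps .
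\]
\item[(ii)] The functionals $\M_{i,y}$ and their first two $y$-derivatives have norm at most $H$, and
\[
\frac1n\sum_{i\text{ plain}}(\M_{i,y}\,q)^2\ge\|q\|^2/H\qquad\text{for all }q\in\mathcal P .
\]
\item[(iii)] $\|w_i+w_{i'}\|^2\le2.1$ for $i\ne i'$.
\end{enumerate}

Claim (iii) fails with probability at most $Cn^2e^{-cD}$. We show below that (i) and (ii) also hold with probability $1-o(1)$. First we derive the lemma from the claims.

\paragraph{Max-affine realization.}
For a curved unit let $\Theta(s,y)=\lambda-\varphi_y(s)/\lambda$ on $[-D,D]\times I$. For a plain unit let $\Theta(y)=\lambda-(\M_{i,y}p_y)/\lambda$. In either case write $\Theta=\lambda-\varphi/\lambda$. Then $|\varphi|\le1$, and the first two $y$-derivatives of $\varphi$ are at most $D^{-30}$. Hence
\begin{align*}
\partial_y\Theta&=\lambda^{-1}\big(1+\varphi/\lambda^2-\partial_y\varphi\big)\in\big[\tfrac1{2\lambda},\tfrac2\lambda\big],\\
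\partial_y^2\Theta&=-\lambda^{-3}\big(1+3\varphi/\lambda^2-2\partial_y\varphi+\lambda^2\partial_y^2\varphi\big)\le-\tfrac12\lambda^{-3}.
\end{align*}
For a curved unit, Lemma~\ref{lem:profile}(a) also gives
\[
-D^{-20}\le\partial_s\Theta<0,\qquad \partial_s^2\Theta\le-\frac{D^{-22}}{3\lambda},\qquad |\partial_s\partial_y\Theta|\le D^{-21}.
\]
So $\Theta$ is concave in both cases. Let $\widehat\Theta$ be the minimum of its tangent planes at the points of a fixed grid of mesh $\eps$. Then $0\le\widehat\Theta-\Theta\le C\eps^2\le\eps/\lambda$ on its domain.

Each tangent plane has the form $a_0-a_1s+a_2y$, with $a_1\ge0$ and $a_2\ge c/\sqrt{LT}$. For a plain unit $a_1=0$. Define
\[
g_{p,i}(x)=\max_{\text{planes}}\frac{\ip{w_i}{x}+a_1N_i(x)-a_0}{a_2},\qquad g_p=\max_i g_{p,i}.
\]
Since $a_1\ge0$, this function is max-affine. It has at most $2nKD^2\eps^{-2}\le e^{5T}$ pieces. The bounds on slopes and intercepts follow from $|a_0|\le C\sqrt{LT}$ and $a_1\le D^{-20}$. The tangent planes depend continuously on $p$, and hence so does $g_p(x)$.

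By construction, $g_{p,i}(x)>y$ if and only if $\ip{w_i}{x}>\widehat\Theta$, where $\widehat\Theta$ is evaluated at $(N_i(x),y)$ or at $y$. For a curved unit, this event lies between $B_i(y,-\eps)$ and $B_i(y,0)$ within $\Omega$. For a plain unit, it is the halfspace $B_i(y,r_i)$ with $r_i=\M_{i,y}p_y+O(\eps)$.

\paragraph{Moments.}
For a plain unit and $q\in\mathcal P$, condition on $\ip{w_i}{X}$ and expand to first order in $r_i$. This gives
\[
\int q\,\big(\one_{B_i(y,r_i)}-\one_{B_i(y,0)}\big)\,d\gamma=\mu_i\big(r_i\,\M_{i,y}q+O(Hr_i^2\|q\|)\big),\qquad \mu_i=\frac{\phi(\lambda/\|w_i\|)}{\lambda\|w_i\|}.
\]
Here $r_i^2\le H\eps$. Also $\mu_i=(1+o(1))\rho_y$, because $\sqrt Dw_i\in\Omega$. Restricting these integrals to $\Omega$ changes their sum by at most $n\gamma(\Omega^c)^{1/2}\|q\|\le\eps\delta_y\|q\|$. Define $\Sigma_y$ by
\[
\ip{q}{\Sigma_yq'}=\delta_y^{-1}\sum_{i\text{ plain}}\mu_i\,(\M_{i,y}q)(\M_{i,y}q').
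\]
Its spectrum lies in $[1/H,H]$ by (ii).

Within $\Omega$, the event $\{g_{p,i}>y\}$ implies $\ip{w_i}{x}>0.99\lambda$. By (iii), two such events occur together with probability at most $\exp(-(1.98\lambda)^2/4.2)\le e^{-1.8y}$. The indicator of the union thus differs from the sum of the indicators by at most $4n^2e^{-1.8y}\le\eps\delta_y$ in $L^1(\Omega)$. Combining these estimates with (i), we obtain
\[
\Big\|\Pi\Big[\one_\Omega\big(\delta_y^{-1}\one\{g_p>y\}-Q_y(\zeta)\big)\Big]-\Sigma_yp_y\Big\|\le H\eps .
\]
Testing against the constant function gives $\gamma(\Omega\cap\{g_p>y\})\le2\delta_y$. Finally, $\delta_y\le\eps$, so on $\Omega$
\[
u_y=\delta_yQ_y(\zeta)-\one\{g_p>y\}+O\big(\eps\delta_y+\eps\one\{g_p>y\}\big).
\]
This gives~\eqref{steer} and the $L^1$ bound. The pointwise bounds are immediate from the definition of $u_y$.

\paragraph{Proof of claim (i):}
Fix $x\in\Omega$, and first ignore the conditioning. The variable $X_a=\sqrt{2T}\ip{w_a'}{x}$ has law $\mathcal N(0,2Tv)$. For $s\ge-T$, put $t=s+T+\log K\ge4T$. Then
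\[
\Pr\{X_a+e_a>t\}=\E\min\{1,e^{X_a-t}\}=e^{Tv-t}\big(1+O(e^{-T/2})\big)=\frac{e^{\zeta-s}}{K}\big(1+O(e^{-T/2})\big).
\]
The middle step holds because the tilted law $\mathcal N(2Tv,2Tv)$ exceeds $4T$ with probability at most $e^{-T/2}$. The displayed probability is at most $e^{-2T}$. Raising its complement to the power $K$, and using monotonicity for $s<-T$, gives
\[
\sup_s\big|\Pr\{N(x)\le s\}-\Pr\{\zeta+G\le s\}\big|\le Ce^{-T/2}.
\]
The variable $\ip{w}{x}\sim\mathcal N(0,v)$ is independent of $N(x)$. The function $s\mapsto F_y(\varphi_y(s),\zeta)$ is bounded, and it is monotone on $[-D,D]$. So Lemma~\ref{lem:profile}(b) applies with $N(x)$ in place of $\zeta+G$, at an extra cost of $Ce^{-T/2}$. Restoring the conditioning, and using $|\partial_\varphi F_y|\le C$, we get
\[
\E\Big[\delta_y^{-1}\sum_i\one_{B_i(y,r)}(x)\Big]=Q_y(\zeta)+O(\eps)\qquad(x\in\Omega,\ |r|\le5\eps).
\]

Let $q$ be the positive or negative part of some $\he_\alpha$ with $|\alpha|\le m$. The independent variables $\rho_y^{-1}\int_\Omega q\one_{B_i(y,r)}\,d\gamma$ lie in $[0,H]$, since
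\[
\gamma\big(\Omega\cap B_i(y,r)\big)\le\bar\Phi\big((\lambda-1/\lambda)/\|w_i\|\big)\le C\rho_y .
\]
By Hoeffding's inequality, their average is within $\eps$ of its mean except with probability $2\exp(-n\eps^2/H)$. Take a union bound over $q$, over $r=\pm5\eps$, and over a grid of levels of mesh $\eps$.

For an arbitrary $y$, let $y'$ be the nearest grid level. Since $\partial_y\Theta\le2/\lambda$, any sets $B_i$ as in (i) lie between $B_i(y',-5\eps)$ and $B_i(y',5\eps)$ within $\Omega$. Moreover, $\delta_y/\delta_{y'}=1+O(\eps)$ and $Q_y-Q_{y'}=O(\eps)$ on $\Omega$. Each Hermite coefficient in (i) is therefore at most $H\eps$, which proves the claim.

\paragraph{Proof of claim (ii):}
Write $q=\sum_\alpha q_\alpha\he_\alpha$ and $\widehat w=w/\|w\|$. Expanding the conditional expectation in Hermite polynomials of $\ip{\widehat w}{X}$ gives
\[
\M_{y}\,q=\sum_{j=0}^m\tilde q_j(\widehat w)\,\he_j\big(\lambda/\|w\|\big),\qquad \tilde q_j(z)=\sum_{|\alpha|=j}\sqrt{j!/\alpha!}\;q_\alpha z^\alpha .
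\]
The upper bounds follow from $|\tilde q_j(\widehat w)|\le\|q\|$ and $\lambda\le2m$.

For a standard Gaussian $z\in\R^D$, projection onto Hermite degree $j$ shows that $\E\,\tilde q_j(z)^2\ge\sum_{|\alpha|=j}q_\alpha^2$. Since $\E\|z\|^{2j}\le(2D)^j$, homogeneity gives $\sum_j\E\,\tilde q_j(\widehat w)^2\ge\|q\|^2/H$.

The variable $\lambda/\|w\|$ is independent of $\widehat w$, and its density is at least one on $[\lambda,\lambda+D^{-1/2}]$. The Gaussian norm of a univariate polynomial of degree $m$ is at most $H$ times its $L^2$ norm on that interval. Indeed, the Legendre and Markov inequalities used above bound all its Taylor coefficients at $\lambda$. Hence $\E(\M_yq)^2\ge\|q\|^2/H$.

The entries of the matrix of this quadratic form are averages of variables that are bounded by $H$ and are $H$-Lipschitz in $y$. Hoeffding's inequality on the same grid of levels shows that, with probability $1-o(1)$, the empirical matrix is within $H\eps$ of its mean for all $y$. This proves the claim. \qed

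\section{Technical lemmas used in the proof of Theorem~\ref{thm:main}}

\subsection{Proof of Lemma~\ref{lem:frames}}

Each entry of $V^\top V'$ exceeds $s$ in absolute value with probability at most $2e^{-ds^2/2}$. Take $s=d^{-1/4}/(D+1)$. Since $d$ exceeds every fixed power of $D$, a union bound over the entries proves the first assertion.

Polynomials of degree at most $m_1$ on the set of frames form a space of dimension $M\le d^{2m_1}\le e^{T/10}$. Let $\Upsilon(V)\in\R^M$ list an orthonormal basis under Haar measure, with first element $1$. The space is rotation invariant and rotations act transitively on frames. Hence $\|\Upsilon(V)\|^2=M$ for every $V$.

Draw $V_1,\dots,V_A$ independently, and let $\widehat\Gamma=A^{-1}\sum_j\Upsilon(V_j)\Upsilon(V_j)^\top$. Then $\E\|\widehat\Gamma-I_M\|_F^2\le M^2/A$. With positive probability, the frames are pairwise separated and $\|\widehat\Gamma-I_M\|\le2M/\sqrt A$. Let $\mathbf e=\E\Upsilon(V)$, which is the first coordinate vector, and put
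\[
\omega_j=\ip{\widehat\Gamma^{-1}\mathbf e}{\Upsilon(V_j)} .
\]
Then $A^{-1}\sum_j\omega_j\Upsilon(V_j)=\mathbf e$, which is the cubature identity. Also $|\omega_j-1|\le4M^{3/2}/\sqrt A\le\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}

Let $\mathsf O_aU(x)=\E\,U(ax+\sqrt{1-a^2}\,Z)$, with $Z$ standard Gaussian. This operator multiplies Hermite components of degree $j$ by $a^j$. Gaussian hypercontractivity~\cite[Chapter 11]{OD14} states that $\|\mathsf O_aU\|_{p'}\le\|U\|_p$ whenever $1<p\le p'$ and $a^2\le(p-1)/(p'-1)$.

The vector $(V_i^\top X)_{i\le t}$ has covariance $\mathrm{Id}+E$. The diagonal blocks of $E$ vanish, and $\|E\|\le\beta$, where $\beta=td^{-1/4}$. The vector therefore has the law of $\sqrt{1-\beta}\,Z+\sqrt\beta\,Z'$, where $Z$ is standard and $Z'\sim\mathcal N(0,\mathrm{Id}+E/\beta)$ is independent of $Z$. Each block $Z_i'$ is standard Gaussian. Integrate out $Z$, then apply H\"older's inequality and hypercontractivity:
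\[
\Big|\E\prod_iU_i(V_i^\top X)\Big|=\Big|\E\prod_i\mathsf O_{\sqrt\beta}U_i(Z_i')\Big|\le\prod_i\|\mathsf O_{\sqrt\beta}U_i\|_t\le\prod_i\|\mathsf O_{\sqrt{t\beta}}U_i\|_2\le\prod_i\|\mathsf O_\alpha U_i\|_2 .
\]
The last step uses $\sqrt{t\beta}\le2m^2d^{-1/8}\le\alpha$. The Hermite expansion gives $\|\mathsf O_\alpha U_i\|_2\le\|\Pi U_i\|+\alpha^m$. Hypercontractivity and $|U_i|\le1$ give $\|\mathsf O_\alpha U_i\|_2\le\|U_i\|_{1+\alpha^2}\le\|U_i\|_1^{1/(1+\alpha^2)}$. \qed

\end{document}
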